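# The Gap between Feature Robustness and the Maximum Safe Radius, with Sharp Guarantees for Arbitrary Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The *maximum safe radius* of an input is its distance to the nearest adversarial example. Its *feature robustness* is the corresponding distance when perturbations are confined to the most robust feature of a partition of the input dimensions. We ask how much larger the second quantity must be than the first. At an individual input the two can be equal. We show that at typical inputs their ratio obeys laws that hold for every classifier.

Let $q$ be the exponent dual to the norm $L_k$, where $1<k\le\infty$. For any fixed partition into $m$ features of size $b$, the ratio is at least of order $m^{1/q}$ if $b<q$, of order $(m/\log^{b-1}m)^{1/b}$ if $b=q$, and of order $m^{1/b}$ if $b>q$. ReLU networks attain all three orders. For a random partition the dependence on $b$ disappears and the order is $m^{1/q}$. This follows from a transport inequality, which also gives stochastic dominance with an optimal constant. The results hold for uniform inputs and, under a per-dimension limit on perturbations, for arbitrary data smoothed with Laplace noise.

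## 1. Introduction

Small perturbations of an input can change the decision of a neural network [2]. Wu, Wicker, Ruan, Huang and Kwiatkowska [1] quantify this weakness by the maximum safe radius $\mathtt{MSR}$ and the feature robustness $\mathtt{FR}$. An attacker whose budget is below $\mathtt{MSR}$ cannot succeed. For budgets between $\mathtt{MSR}$ and $\mathtt{FR}$, adversarial examples exist but are *controllable*: a defender excludes them by confining the attacker to a suitable feature. The only general relation between the two quantities in [1] is $\mathtt{MSR}\le\mathtt{FR}$.

In this paper we ask how wide the controllable range must be. For a binary linear classifier on $\mathbb R^n$ the answer is simple. If $R_\lambda$ is the radius within feature $\lambda$ and $1/k+1/q=1$, then $\sum_\lambda R_\lambda^{-q}=\mathtt{MSR}^{-q}$. With $m$ features this gives $\mathtt{FR}\ge m^{1/q}\,\mathtt{MSR}$. Similar scaling has been proved for uniformly random subspaces, in $L_2$, when the decision boundary has small curvature [3]. For random sets of input dimensions it has been observed in experiments and explained by a linear model [4].

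We make no assumption on the classifier. We assume instead that the input is random, with a density that changes by a bounded factor when one dimension is perturbed. The table shows the optimal order of the resulting guarantee on $\mathtt{FR}/\mathtt{MSR}$.

| Partition into $m$ features | Guaranteed order |
|---|---|
| fixed, feature size $b<q$ | $m^{1/q}$ |
| fixed, feature size $b=q$ | $(m/\log^{b-1}m)^{1/b}$ |
| fixed, feature size $b>q$ | $m^{1/b}$ |
| random, any feature size | $m^{1/q}$ |

For fixed partitions there is thus a phase transition at $b=q$ (Theorems 1 and 2). In $L_2$, greyscale pixels guarantee the linear order $\sqrt m$, pairs of them guarantee $\sqrt{m/\log m}$, and colour pixels guarantee only $m^{1/3}$. Features of size much larger than $\log m$ guarantee no gain.

Randomising the partition removes this loss (Theorem 4). We also prove that confining an attacker to a random $\theta$-fraction of the dimensions of a uniform input multiplies the radius by at least $\theta^{-1/q}$, in the sense of stochastic dominance (Theorem 3). This factor is optimal. Hence one direction of the scaling law in [4] needs no linearity.

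Section 2 fixes notation. Section 3 states the problem and reduces it to an expansion property. Sections 4 and 5 treat fixed and random partitions. Section 6 discusses related work, and Section 7 concludes.

## 2. Preliminaries

A classifier is any map $N$ from $D=[0,1]^n$ to a finite set of classes. We write $[n]$ for the set of input dimensions and $z_+=\max(z,0)$. Logarithms are natural.

### 2.1. Distances and Adversarial Sets

Fix $k\in(1,\infty]$, write $\|\cdot\|$ for the $L_k$ norm, and let $q\in[1,\infty)$ satisfy $1/k+1/q=1$. For $B\subseteq D$, let $B^\Delta=\{x\in D:\operatorname{dist}(x,B)\le\Delta\}$.

The classifier enters only through a closed set $A\subseteq D$, which we assume is non-empty. For targeted attacks, $A$ is the closure of the target class. For non-targeted attacks, $A$ is the decision boundary, that is, the set of points all of whose neighbourhoods meet at least two classes. In both cases
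$$\mathtt{MSR}(x)=\operatorname{dist}(x,A).$$

### 2.2. Features and Perturbations

Fix a per-dimension limit $\delta\in(0,1]$. The choice $\delta=1$ imposes no restriction.

**Definition 1.** Let $S\subseteq[n]$. An *$S$-move* of $x$ is a point $y\in D$ with $\|y-x\|_\infty\le\delta$ and $y_i=x_i$ for all $i\notin S$. Let
$$R_S(x)=\min\{\|y-x\|: y\in A\text{ is an $S$-move of }x\},$$
with $\min\emptyset=\infty$. For a partition $\Lambda$ of $[n]$ into *features*, let $\mathtt{FR}_\Lambda(x)=\max_{\lambda\in\Lambda}R_\lambda(x)$.

Each $R_S$ is lower semicontinuous, and $R_S\ge\mathtt{MSR}$. Every $S$-move that is an adversarial example has length at least $R_S(x)$, because the segment leading to it meets $A$.

For $\delta=1$, this is the variant of feature robustness used in Example 1 of [1]. Our lower bounds also apply to the competitive game of [1], up to its search radius, because the first player may select the same feature in every round.

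### 2.3. Input Distributions

**Definition 2.** A probability measure $\mu$ on $D$ is *$(\kappa,\delta)$-flat* if it has a positive continuous density $w$ such that $w(x)\le\kappa\,w(x')$ whenever $x$ and $x'$ differ in one dimension, by at most $\delta$.

Throughout, the input $X$ has a $(\kappa,\delta)$-flat law $\mu$. In the following examples $\kappa$ does not depend on $n$.

- The uniform distribution is $(1,1)$-flat.
- A Markov random field of bounded degree, with uniformly bounded continuous potentials, is $(O(1),1)$-flat.
- Draw $\alpha\in D$ from any data distribution, and then draw $X\in D$ with density proportional to $e^{-\|x-\alpha\|_1/\sigma}$. The law of $X$ is $(e^{\delta/\sigma},\delta)$-flat.

Partitions are independent of $X$. In the last example we may condition on $\alpha$, so features may be extracted from the clean image by any method.

## 3. Problem Statement

### 3.1. The Feature Gain Problem

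**Definition 3 (Feature Gain).** For $x\notin A$, let
$$\gamma_S(x)=\frac{R_S(x)}{\mathtt{MSR}(x)},\qquad \gamma_\Lambda(x)=\frac{\mathtt{FR}_\Lambda(x)}{\mathtt{MSR}(x)}.$$
For $x\in A$ we set both to $\infty$. The *feature gain problem* is to determine how large $t$ can be while $\Pr[\gamma_\Lambda(X)\le t]$ remains small for every classifier.

Intuitively, $\gamma_\Lambda$ is the factor by which the defender can raise the cost of an attack. The next example shows two obstacles to a guarantee.

**Example 1.** Let $\delta=1$. If the class of $x$ is an $L_k$ ball centred at $x$ and lying in the interior of $D$, then $\gamma_\Lambda(x)=1$. So no gain can be guaranteed at every input.

Next, let $X$ be uniform and let $\Lambda$ have $m\ge2$ features of size $b$. Let the target class consist of the inputs in which some feature has all its values at most $1/2$. For $x\notin A$,
$$R_\lambda(x)=\|(x_\lambda-\tfrac12)_+\|,\qquad \mathtt{MSR}(x)=\min_\lambda R_\lambda(x).$$
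For each $\varepsilon>0$, the variable $b^{-1/k}\|(X_\lambda-\frac12)_+\|$ is within $\varepsilon$ of a positive constant, except with probability exponentially small in $b$. This follows from Hoeffding's inequality for $k<\infty$, and directly for $k=\infty$. By a union bound, $\gamma_\Lambda(X)\to1$ in probability when $b/\log m\to\infty$. So the size of the features matters even at typical inputs.

### 3.2. Reduction to Expansion

The tail bounds for both kinds of partition come from one property.

**Definition 4.** Let $g>0$. A random set $S\subseteq[n]$ is *$g$-expanding* if the following holds for every non-empty compact $B\subseteq D$ and every $\Delta>0$. Suppose that each $x\in B$ has, with probability at least $1/2$ over $S$, an $S$-move $y$ such that
$$\|y-x\|\le g\Delta\quad\text{and}\quad\operatorname{dist}(y,B)\ge\Delta. \tag{1}$$
Then $\mu(B^\Delta)\ge2\mu(B)$.

Intuitively, a set that is easy to leave through many features must have a heavy neighbourhood. For $g<1$ the property holds vacuously.

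**Lemma 1.** *If $S$ is $g$-expanding and $t>0$, then the set*
$$E_t=\{x:\Pr\nolimits_S[\gamma_S(x)\le t]\ge1/2\}$$
*satisfies $\mu(E_t)\le6\cdot2^{-g/(4t)}$.*

**Proof.** Let $r$ be an integer power of two, and let $K$ be a non-empty compact subset of $E_t\cap\{r\le\mathtt{MSR}<2r\}$. Put
$$\Delta=2tr/g,\qquad J=\lfloor g/(4t)\rfloor,\qquad B_j=K^{j\Delta}.$$
Then $J\Delta\le r/2$.

Let $0\le j<J$ and $x'\in B_j$, and choose $x\in K$ with $\|x-x'\|\le j\Delta$. With probability at least $1/2$, the point $x$ has an $S$-move $a\in A$ with $\|a-x\|\le2tr=g\Delta$. Obtain $y$ by clipping each coordinate of $x'+a-x$ to $[0,1]$. Then $y$ is an $S$-move of $x'$, with $\|y-x'\|\le g\Delta$ and $\|y-a\|\le j\Delta$. Since $\operatorname{dist}(a,K)\ge r$,
$$\operatorname{dist}(y,B_j)\ge r-2j\Delta\ge\Delta.$$
Expansion gives $\mu(B_{j+1})\ge\mu(B_j^\Delta)\ge2\mu(B_j)$. Therefore
$$\mu(K)\le2^{-J}\mu(B_J)\le2^{-J}\mu\{r/2\le\mathtt{MSR}\le5r/2\}.$$

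Take the supremum over $K$ and sum over $r$. Each input belongs to at most three of the sets on the right, so $\mu(E_t)\le3\cdot2^{-J}\le 6\cdot2^{-g/(4t)}$. ∎

## 4. Guarantees for Fixed Partitions

In this section $\Lambda$ is any partition into $m$ features of size at most $b$. The positive constants $c,C$ depend only on $b$, $k$ and $\kappa$, and may change between occurrences. For $T\ge1$, define
$$\omega(T)=\begin{cases}T^q,& b<q,\\ T^b\log^{b-1}(eT),& b=q,\\ T^b,& b>q.\end{cases}$$
Let $G\ge1$ be the solution of $\omega(G)=m$. It has the order shown in the table of Section 1.

### 4.1. Lower Bounds: Capacity of a Feature

We first bound how little gradient a Lipschitz function can have if it changes by a given amount inside a cube.

**Lemma 2.** *Let $Q\subset\mathbb R^b$ be a closed cube of side at most $T\Delta$, where $T\ge1$ and $\Delta>0$. If $f:Q\to\mathbb R$ is $1$-Lipschitz and takes both values $0$ and $\Delta$, then*
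$$\frac1{|Q|}\int_Q\|\nabla f\|_q^q\ge\frac c{\omega(T)}.$$

**Proof.** Let $\bar f$ be the mean of $f$ on $Q$. The potential estimate for convex domains [5, Lemma 7.16] gives
$$|f(z)-\bar f|\le C\int_Q\|\nabla f(\xi)\|_q\,\|z-\xi\|_2^{1-b}\,d\xi$$
for almost every $z\in Q$. Both sides are continuous, so it holds for every $z$. Choose $z$ for which the left side is at least $\Delta/2$.

Since $\|\nabla f\|_q\le1$, there is a constant $\varepsilon\in(0,1)$ such that the ball $\|\xi-z\|_2\le\varepsilon\Delta$ contributes at most $\Delta/4$ to the right side. Hölder's inequality on the remainder gives
$$\Delta^q\le C H^q\int_Q\|\nabla f\|_q^q,$$
where $H$ is the $L^k$ norm of the function $\|\xi\|_2^{1-b}$ on the annulus $\varepsilon\Delta\le\|\xi\|_2\le\sqrt b\,T\Delta$.

For $k<\infty$, polar coordinates give
$$H^q=C\left(\int_{\varepsilon\Delta}^{\sqrt b\,T\Delta}s^{-(b-1)/(q-1)}\,ds\right)^{q-1}.$$
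This is at most $C(T\Delta)^{q-b}$ if $b<q$, at most $C\log^{b-1}(eT)$ if $b=q$, and at most $C\Delta^{q-b}$ if $b>q$. For $k=\infty$ we have $q=1$ and $H=(\varepsilon\Delta)^{1-b}$, so the same bounds hold. Since $|Q|\le(T\Delta)^b$, in every case $|Q|H^q\le C\Delta^q\omega(T)$. ∎

**Lemma 3.** *A uniformly chosen feature of $\Lambda$ is $cG$-expanding.*

**Proof.** Let $g\ge1$, and let $B$ and $\Delta$ satisfy the hypothesis of Definition 4. Let $B_\lambda$ be the compact set of points of $B$ that have a $\lambda$-move satisfying (1). Then
$$\sum_\lambda\mu(B_\lambda)\ge\frac m2\,\mu(B). \tag{2}$$

The function $f=\min(\operatorname{dist}(\cdot,B),\Delta)$ is $1$-Lipschitz and is constant outside $B^\Delta$. Writing $\nabla_\lambda$ for the gradient in the dimensions of $\lambda$, we have
$$\mu(B^\Delta)\ge\int\|\nabla f\|_q^q\,d\mu=\sum_\lambda\int\|\nabla_\lambda f\|_q^q\,d\mu. \tag{3}$$

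Fix $\lambda$ and the coordinates outside $\lambda$. Put $\delta'=\min(g\Delta,\delta)$, and tile the slice $[0,1]^\lambda$ with equal cubes of side $\ell\in[\delta',2\delta']$. For each tile that meets $B_\lambda$, choose a cube $Q$ of side $\min(3\ell,1)$ that is a union of tiles and contains the given tile and all tiles touching it. These cubes have three properties.

- On $Q$, the function $f$ takes the values $0$ and $\Delta$, because the move in (1) changes each coordinate by at most $\delta'$.
- The side of $Q$ is at most $6\delta'$, so $w$ varies on $Q$ by a factor of at most $\kappa^{6b}$.
- Each tile lies in at most $5^b$ of the chosen cubes.

Apply Lemma 2 to each $Q$ with $T=6g$, and use $\omega(6g)\le C\omega(g)$. If $|\lambda|<b$, the lemma in dimension $|\lambda|$ gives a bound that is at least as strong, up to a constant. Summing over tiles and integrating over the other coordinates gives
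$$\int\|\nabla_\lambda f\|_q^q\,d\mu\ge\frac{c\,\mu(B_\lambda)}{\omega(g)}.$$

With (2) and (3), this gives $\mu(B^\Delta)\ge c_1m\,\mu(B)/\omega(g)$ for a constant $c_1\in(0,1]$. Now take $g=c_1G/2$. If $g<1$ there is nothing to prove. Otherwise $\omega(g)\le c_1m/2$, because $\omega(T)/T$ is non-decreasing. Hence $\mu(B^\Delta)\ge2\mu(B)$. ∎

Lemmas 1 and 3 together give the guarantee.

**Theorem 1.** *For every classifier, every partition $\Lambda$ into $m$ features of size at most $b$, and every $t>0$,*
$$\Pr[\gamma_\Lambda(X)\le t]\le6\cdot2^{-cG/t}.$$
*The same bound holds for the probability that at least half of the features have gain at most $t$.*

**Proof.** Let $S$ be a uniformly chosen feature. The second event is $X\in E_t$, and it contains the first. ∎

### 4.2. Upper Bounds: Matching Networks

**Theorem 2.** *Let $X$ be uniform, let $\delta=1$, and let all $m$ features have size $b$. For every $\varepsilon\in(0,1)$ there is a binary ReLU classifier such that, for non-targeted attacks,*
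$$\Pr[\gamma_\Lambda(X)\le CG/\varepsilon]\ge1-\varepsilon.$$

**Proof.** Define a piecewise linear function $\varphi:[0,1]\to[0,1]$, with $\varphi(0)=0$ and $\varphi(1)=1$, as follows.

- If $b<q$, let $\varphi(s)=s$.
- If $b=q$, interpolate $\log(1+Gs)/\log(1+G)$ at the multiples of $1/G$ and at $1$.
- If $b>q$, let $\varphi(s)=\min(Gs,1)$.

For an offset $\xi\in[0,1)$, put
$$F(x)=\sum_\lambda\varphi(\|x_\lambda\|_\infty),\qquad N(x)=\lfloor2F(x)+\xi\rfloor\bmod2.$$
Up to ties, $N$ is given by the sign of a triangle wave applied to $F$, so it is a ReLU classifier. As any one feature varies, $F$ ranges over an interval of length one, and both classes occur. Hence $\mathtt{FR}_\Lambda\le b^{1/k}$ everywhere. It remains to bound $\mathtt{MSR}$ from below.

Let $L(s)$ be the largest slope of $\varphi$ within distance $1/G$ of $s$. The variable $Z_\lambda=\|X_\lambda\|_\infty$ has density $bs^{b-1}$. We claim that
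$$m\,\mathbb E\,L(Z_\lambda)^q\le CG^q. \tag{4}$$
If $b<q$, then $L=1$ and $m=G^q$. If $b>q$, then $L(s)\le G\cdot\mathbf 1[s\le2/G]$ and $m=G^b$. Both cases give (4). If $b=q$, then
$$L(s)\le\frac{3G}{(1+Gs)\log(1+G)},$$
and therefore
$$\mathbb E\,L(Z_\lambda)^b\le\frac{b3^b}{\log^b(1+G)}\int_0^1\frac{G\,ds}{1+Gs}=\frac{b3^b}{\log^{b-1}(1+G)}.$$
Since $\log(eG)\le2\log(1+G)$, this also gives (4).

For $s\in(0,1]$, let $V(x)$ be the maximum of $|F(y)-F(x)|$ over $y\in D$ with $\|y-x\|\le s/G$. Hölder's inequality gives
$$V(X)\le\frac sG\Big(\sum_\lambda L(Z_\lambda)^q\Big)^{1/q}.$$
By (4) and Jensen's inequality, $\mathbb E\,V(X)\le C_1s$ for a constant $C_1\ge1$.

If $\mathtt{MSR}(x)\le s/G$, then $2F(x)+\xi$ is within $2V(x)$ of an integer. For uniform $\xi$ this has probability at most $4V(x)$. Hence some fixed $\xi$ satisfies $\Pr[\mathtt{MSR}(X)\le s/G]\le4C_1s$. Take $s=\varepsilon/(4C_1)$. ∎

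## 5. Guarantees for Random Partitions

Let $0<\theta<1$. In this section $S$ contains each dimension independently with probability $\theta$, and is independent of $X$. A *random partition* assigns each dimension independently and uniformly to one of $m\ge2$ features, so each feature is distributed as $S$ with $\theta=1/m$. When $n/m\gg\log m$, all features have size $(1+o(1))n/m$ with high probability. Put
$$\Gamma=\theta^{-1/q}\,\kappa^{-1-1/k}.$$
For uniform inputs and $\theta=1/m$, this is the factor $m^{1/q}$ of the linear case.

### 5.1. Simulating a Restricted Attacker

In this subsection $k<\infty$. Fix $\beta\ge0$. For a bounded upper semicontinuous payoff $h:D\to\mathbb R$, define
$$M_Sh(x)=\max\{h(y)-\beta\|y-x\|^k: y\text{ is an $S$-move of }x\},$$
$$M^*h(x)=\max\{h(y)-\beta\,\Gamma^k\|y-x\|^k: y\in D,\ \|y-x\|_\infty\le\theta\kappa\delta\}.$$
Both functions are again bounded and upper semicontinuous. The second attacker may use all dimensions, but its distances are multiplied by $\Gamma$. We show that it does at least as well on average.

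Intuitively, in one dimension, moving a $\theta$-fraction of the inputs all the way has the same effect on the distribution as moving every input a $\theta$-fraction of the way.

**Lemma 4.** *Let $n=1$ and $M=M_{\{1\}}$. Then*
$$\theta\int Mh\,d\mu+(1-\theta)\int h\,d\mu\le\int M^*h\,d\mu.$$

**Proof.** Write $p(v)=\beta|v|^k$, and let $Y(x)$ be the least maximiser in the definition of $Mh(x)$.

*The map $Y$ is non-decreasing.* Suppose that $x<x'$ and $y=Y(x)>y'=Y(x')$. The numbers $y'-x$ and $y-x'$ lie in the interval $[y'-x',y-x]\subseteq[-\delta,\delta]$ and have the same sum as its endpoints. By convexity,
$$p(y'-x)+p(y-x')\le p(y-x)+p(y'-x').$$
Exchanging the two destinations is therefore feasible and does not decrease the total payoff. So $y'$ is also a maximiser for $x$, which contradicts the minimality of $y$.

Complete the graph of $Y$ with vertical segments to a continuous monotone curve $\mathcal C$ from $(0,0)$ to $(1,1)$. Every $(x,y)\in\mathcal C$ satisfies $|y-x|\le\delta$. For all but countably many $y$, there is a unique point $(Y^{-1}(y),y)$ on $\mathcal C$.

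*Forward and backward costs are comparable.* Let $\Omega$ be the region between $\mathcal C$ and the diagonal. Slicing $\Omega$ vertically and horizontally gives, respectively,
$$I:=\int p(Y(x)-x)\,w(x)\,dx=\iint_\Omega|p'(y-x)|\,w(x)\,dx\,dy,$$
$$I':=\int p(y-Y^{-1}(y))\,w(y)\,dy=\iint_\Omega|p'(y-x)|\,w(y)\,dx\,dy.$$
By flatness, $I'\le\kappa I$.

*The coupling.* Draw $\xi\sim\mu$. Let $(x,y)=(\xi,Y(\xi))$ with probability $\theta$, and let $(x,y)=(Y^{-1}(\xi),\xi)$ otherwise. Then
$$\mathbb E\,p(y-x)=\theta I+(1-\theta)I'\le\kappa I.$$

Let $W$ be the distribution function of $\mu$. The probability that $(x,y)$ lies on the arc of $\mathcal C$ from the origin to $(x_0,y_0)$ is $\theta W(x_0)+(1-\theta)W(y_0)$. This quantity increases continuously and strictly from $0$ to $1$ along $\mathcal C$. Hence
$$z=W^{-1}\big(\theta W(x)+(1-\theta)W(y)\big)$$
has law $\mu$.

The point $z$ lies between $x$ and $y$, and $|W(y)-W(z)|=\theta|W(y)-W(x)|$. Flatness gives $|y-z|\le\theta\kappa|y-x|\le\theta\kappa\delta$. Since $\Gamma^k=\theta^{1-k}\kappa^{-k-1}$, we obtain $\Gamma^kp(y-z)\le(\theta/\kappa)\,p(y-x)$. Therefore
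$$\int M^*h\,d\mu\ \ge\ \mathbb E\big[h(y)-\Gamma^kp(y-z)\big]\ \ge\ \mathbb E\,h(y)-\theta I.$$
The right side equals $\theta\int Mh\,d\mu+(1-\theta)\int h\,d\mu$. ∎

The inequality extends to any number of dimensions without loss.

**Lemma 5.** *For every $n$, $\ \mathbb E\,M_Sh(X)\le\mathbb E\,M^*h(X)$.*

**Proof.** Let $M_i$ and $M_i^*$ be the one-dimensional operators acting on coordinate $i$. The costs and constraints separate over coordinates. Hence operators on distinct coordinates commute, $M_S=\prod_{i\in S}M_i$, and $M^*=\prod_iM_i^*$. Define
$$H_j=\mathbb E\,\big(M_1^*\cdots M_j^*\,M_{S\setminus[j]}\,h\big)(X),\qquad 0\le j\le n.$$

For $j\ge1$, condition on $S\setminus[j]$ and on all coordinates of $X$ other than $X_j$. Put $h'=M_1^*\cdots M_{j-1}^*M_{S\setminus[j]}h$. By commutativity, the conditional value of $H_{j-1}$ is the mean over $X_j$ of $\theta M_jh'+(1-\theta)h'$, and that of $H_j$ is the mean of $M_j^*h'$. The conditional law of $X_j$ is $(\kappa,\delta)$-flat, so Lemma 4 gives $H_{j-1}\le H_j$. Thus $H_0\le H_n$. ∎

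### 5.2. Stochastic Dominance of the Restricted Radius

**Theorem 3.** *The following hold for every classifier.*

*(i) If $k<\infty$, then for every bounded, continuous, non-decreasing concave function $\psi$ on $[0,\infty]$,*
$$\mathbb E\,\psi\big(R_S(X)^k\big)\ge\mathbb E\,\psi\big(\Gamma^k\,\mathtt{MSR}(X)^k\big).$$

*(ii) If $k=\infty$, then for every $d>0$,*
$$\Pr[R_S(X)\le d]\le\Pr[\Gamma\,\mathtt{MSR}(X)\le d].$$

*In both cases, for every search radius $d>0$,*
$$\mathbb E\min(R_S(X),d)\ge\mathbb E\min(\Gamma\,\mathtt{MSR}(X),d). \tag{5}$$

**Proof.** (i) Take $\beta=1$ and $h=s\mathbf 1_A$, where $s>0$. Then
$$M_Sh=(s-R_S^k)_+,\qquad M^*h\le(s-\Gamma^k\mathtt{MSR}^k)_+.$$
Lemma 5 proves the claim for $\psi(z)=\min(z,s)$. Every admissible $\psi$ is a constant plus an integral of these functions against the non-negative measure $-\psi''$. The choice $\psi(z)=\min(z^{1/k},d)$ gives (5).

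(ii) Apply Lemma 5 with any finite exponent, with $\beta=0$ and $h=\mathbf 1_A$, and with $\delta$ replaced by $\min(\delta,d)$. Then $M_Sh$ is the indicator of $R_S\le d$, and $M^*h$ is at most the indicator of $\mathtt{MSR}\le\theta\kappa d=d/\Gamma$. Integrating over the threshold gives (5). ∎

### 5.3. Guarantees at Typical Inputs

Theorem 3 compares two distributions. We now compare the two radii at the same input.

**Lemma 6.** *For $k<\infty$, the set $S$ is $\Gamma/8$-expanding.*

**Proof.** Let $B$ and $\Delta$ satisfy the hypothesis of Definition 4 with $g=\Gamma/8$. Take
$$h=\min(\operatorname{dist}(\cdot,B)/\Delta,1),\qquad\beta=\tfrac12(g\Delta)^{-k}.$$
We always have $M_Sh\ge h$. At each point of $B$, we have $M_Sh-h\ge1/2$ with probability at least $1/2$. Hence $\mathbb E(M_Sh-h)(X)\ge\mu(B)/4$.

Outside $B^\Delta$ we have $M^*h=h=1$. Elsewhere, writing the length of a move as $s\Delta$,
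$$M^*h-h\le\sup_{s\ge0}\big(s-\tfrac12(8s)^k\big)\le\tfrac18,$$
because the expression is negative for $s\ge1/8$. Lemma 5 now gives $\mu(B)/4\le\mu(B^\Delta)/8$. ∎

**Theorem 4.** *For every classifier and every $t>0$,*
$$\Pr[\gamma_S(X)\le t]\le e\,(t/\Gamma)^q. \tag{6}$$
*If $\Lambda$ is a random partition into $m$ features and $\theta=1/m$, then*
$$\Pr[\gamma_\Lambda(X)\le t]\le7\cdot2^{-\Gamma/(32t)}. \tag{7}$$

**Proof.** Assume first that $k<\infty$, and write $u=\mathtt{MSR}$.

For (6), fix $s,T>0$ and take $h=-\min(u^k,s)$ and $\beta=T^{-k}$. The restricted attacker may stay still or move to $A$, so
$$M_Sh-h\ge\big(\min(u^k,s)-(R_S/T)^k\big)_+.$$
A move of length $\ell$ reduces $u$ by at most $\ell$, and Hölder's inequality gives
$$(u-\ell)_+^k+(\Gamma\ell/T)^k\ge u^k/\eta,\qquad\text{where }\eta=\big(1+(T/\Gamma)^q\big)^{k-1}.$$
Thus $-M^*h\ge\min(u^k/\eta,s)$, and so
$$M^*h-h\le\big(\min(u^k,s)-u^k/\eta\big)_+.$$

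Apply Lemma 5 and integrate over $s$, using the identity
$$\int_0^\infty\big(\min(U,s)-V\big)_+\,\frac{ds}{s^2}=\big(\log(U/V)\big)_+\qquad(U,V>0).$$
Inputs with $u=0$ contribute nothing to either bound. We obtain
$$k\,\mathbb E\big(\log(T/\gamma_S(X))\big)_+\le\log\eta\le(k-1)(T/\Gamma)^q.$$
Take $T=e^{1/q}t$. The logarithm on the left is at least $1/q$ when $\gamma_S(X)\le t$, and $k/q=k-1$. This proves (6).

For (7), we may assume $t\ge1$, since gains are at least one. Lemmas 1 and 6 give $\mu(E_t)\le6\cdot2^{-\Gamma/(32t)}$.

Fix $x\notin E_t$. For each feature $\lambda$, the event $\gamma_\lambda(x)\le t$ has probability below $1/2$ and is increasing in the indicators $\mathbf 1[i\in\lambda]$. The indicators of a balls-and-bins allocation are negatively associated [6]. In particular, increasing events that depend on disjoint sets of them have joint probability at most the product of their probabilities. Hence
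$$\Pr\nolimits_\Lambda[\gamma_\Lambda(x)\le t]\le2^{-m}\le2^{-\Gamma/(32t)},$$
where we used $\Gamma\le m$. This proves (7).

Finally, a gain measured in $L_k$ is at most $n^{1/k}$ times the gain measured in $L_\infty$. Apply (6) and (7) with $n^{1/k}t$ in place of $t$, and let $k\to\infty$. This gives the case $k=\infty$. ∎

For uniform inputs, (6) says that the expected number of features with gain at most $t$ is at most $et^q$, whatever $m$, $n$ and the classifier may be. By averaging, for each classifier, input distribution and $t$, some single partition satisfies (7). The order of choices therefore matters: Theorem 2 applies when the classifier is chosen after the partition.

### 5.4. Optimality

**Theorem 5.** *For uniform inputs and $\delta=1$, the factor $\Gamma=\theta^{-1/q}$ in (5) cannot be replaced by a larger constant independent of $n$. Moreover, for fixed $m$ there are linear classifiers for which a random partition satisfies $\gamma_\Lambda(X)\to m^{1/q}$ in probability as $n\to\infty$.*

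**Proof.** Let $A=\{x:\sum_ix_i=n/2\}$ and $Z=|\sum_iX_i-n/2|$. Then $Z/\sqrt n$ converges in law to $|\zeta|$, where $\zeta$ is a non-degenerate Gaussian variable.

Hölder's inequality gives $R_S(X)\ge Z/|S|^{1/q}$. For the reverse bound, fix a small $\varepsilon>0$ and let $S'=\{i\in S:X_i\in[\varepsilon,1-\varepsilon]\}$. Then $|S'|/n\to\theta(1-2\varepsilon)$ in probability. So $Z/|S'|\le\varepsilon$ with probability tending to one, and spreading the correction evenly over $S'$ gives $R_S(X)\le Z/|S'|^{1/q}$.

Hence $R_S(X)(\theta n)^{1/q}/Z\to1$ in probability. The same argument gives $\mathtt{MSR}(X)\,n^{1/q}/Z\to1$. Applying this to each of the $m$ features proves the second claim.

For the first claim, take $d=n^{1/2-1/q}$ and divide (5) by $d$. Both sides tend to $\mathbb E\min(\Gamma|\zeta|,1)$. A larger factor would make the limit of the right side strictly larger. ∎

## 6. Related Work

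### 6.1. Perturbations in Subspaces

Wu et al. [1] introduce feature robustness and give anytime algorithms that bound it for a given network and input. They do not study the size of the ratio $\mathtt{FR}/\mathtt{MSR}$ in general.

Fawzi, Moosavi-Dezfooli and Frossard [3] prove that the $L_2$ radius in a uniformly random $b$-dimensional subspace is about $\sqrt{n/b}$ times the unrestricted radius. Their result is two-sided and applies at a given input, but it requires the boundary curvature to be $O(b/(n\,\mathtt{MSR}))$. Godfrey et al. [4] find the scaling $\theta^{-1/q}$ experimentally for random sets of coordinates, and derive it for binary linear classifiers. Dohmatob, Guo and Goibert [7] bound the success of subspace attacks from below, under regularity conditions.

Our bounds concern coordinate features, hold in every $L_k$ with $k>1$, and place no condition on the boundary. They are necessarily one-sided, since a classifier may ignore a feature. Theorem 2 also shows that the linear scaling is false for fixed features of size $b>q$.

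### 6.2. Classifier-Independent Bounds

Isoperimetric inequalities bound $\mathtt{MSR}$ from above for arbitrary classifiers, under assumptions on the input distribution [8, 9]. Those bounds depend on the masses of the classes. Ours compare two radii of the same classifier, and remain informative when both are very small.

### 6.3. Analytic Techniques

Summing estimates along coordinate directions, as in (3), follows Davies's approach to Hardy inequalities [10]. The three regimes in Lemma 2 are those of the classical $q$-capacity of a small ball [11], and the networks of Theorem 2 are built from the usual test functions for that capacity. The iteration in Lemma 1 adapts an argument of Gromov and Milman [12].

For the uniform density, Lemma 4 is closely related to known one-dimensional concavity results for parallel volumes and their functional versions [13, 14]. We give a direct proof that also covers flat densities. Lemma 5 then turns the one-dimensional statement into a dimension-free comparison of attackers.

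## 7. Conclusion

We have determined the order of the gain that the most robust feature guarantees over the maximum safe radius, for arbitrary classifiers at typical inputs. A fixed partition into $m$ features of size $b$ guarantees $m^{1/\max(b,q)}$, with a logarithmic correction at $b=q$. A random partition guarantees $m^{1/q}$ at every feature size. Both orders are optimal.

The guarantees require a flat input distribution, so they do not certify an individual clean image. The lower bounds carry over to the competitive game of [1], but Theorem 2 concerns a defender who keeps to one feature. Whether switching features during the game improves the exponent $1/b$ remains open.

## References

[1] M. Wu, M. Wicker, W. Ruan, X. Huang, M. Kwiatkowska, A game-based approximate verification of deep neural networks with provable guarantees, arXiv:1807.03571.

[2] C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, R. Fergus, Intriguing properties of neural networks, in: ICLR, 2014.

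[3] A. Fawzi, S.-M. Moosavi-Dezfooli, P. Frossard, Robustness of classifiers: from adversarial to random noise, in: NIPS, 2016. arXiv:1608.08967.

[4] C. Godfrey, H. Kvinge, E. Bishoff, M. Mckay, D. Brown, T. Doster, E. Byler, How many dimensions are required to find an adversarial example?, arXiv:2303.14173.

[5] D. Gilbarg, N. S. Trudinger, Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, 1983.

[6] D. Dubhashi, D. Ranjan, Balls and bins: a study in negative dependence, Random Structures & Algorithms 13 (1998) 99–124.

[7] E. Dohmatob, C. Guo, M. Goibert, Origins of low-dimensional adversarial perturbations, arXiv:2203.13779.

[8] A. Fawzi, H. Fawzi, O. Fawzi, Adversarial vulnerability for any classifier, arXiv:1802.08686.

[9] A. Shafahi, W. R. Huang, C. Studer, S. Feizi, T. Goldstein, Are adversarial examples inevitable?, arXiv:1809.02104.

[10] E. B. Davies, Heat Kernels and Spectral Theory, Cambridge University Press, 1989.

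[11] V. Maz'ya, Sobolev Spaces, 2nd ed., Springer, 2011.

[12] M. Gromov, V. D. Milman, A topological application of the isoperimetric inequality, American Journal of Mathematics 105 (1983) 843–854.

[13] M. Fradelizi, A. Marsiglietti, On the analogue of the concavity of entropy power in the Brunn–Minkowski theory, Advances in Applied Mathematics 57 (2014).

[14] A. Marsiglietti, Concavity properties of extensions of the parallel volume, Mathematika 62 (2016).
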